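# Consistent and Inconsistent Multisplitting of Numerical Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal multisplitting finds the partition of a numerical range that an evaluation function ranks highest, but it promises nothing about the resulting tree. We ask when a tree that is grown top-down with optimal multisplits of bounded arity, and then pruned, approaches the Bayes error. The answer is governed by the *order* β of the evaluation function, the power to which it raises a change in class frequencies. If 1 ≤ β < 2, cost-complexity pruning with a validated penalty is Bayes consistent for every arity bound, every number of classes, and every dependence of the class on the attributes. We assume only that no attribute is determined by the others with positive probability, except at its atoms. If three or more intervals are allowed, every function of order β ≥ 2 fails. So does every concave, non-affine impurity function, and so do Gain Ratio and Normalized Distance. For each of them there is a domain, with one continuous and several two-valued attributes, on which every pruning has expected error close to 1/2 at every sample size, while the Bayes error is close to zero. The consistent functions include a class-balanced form of Training Set Error. It is well-behaved and, for fixed arity and number of classes, can be optimized in linear time on sorted data.

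**Keywords:** supervised learning, numerical attributes, optimal partitions, evaluation functions, Bayes consistency

## 1. Introduction

Top-down induction of decision trees makes one local decision at a time. An *evaluation function* scores the ways of dividing the examples at a node by a single attribute. The best division is adopted, and the process continues in each part. For a numerical attribute the candidates are partitions of its range into two or more intervals.

Elomaa and Rousu (1999) showed how to make this local decision exactly. If the function is *well-behaved*, only the boundary points of Fayyad and Irani (1992) need to be tried as cut points. If it is also *cumulative*, dynamic programming finds the best combination of them. In their experiments, however, better partitions did not produce more accurate trees, and the evaluation function mattered more than the splitting strategy. They asked whether well-behavedness can be strengthened so that it guarantees the quality of the tree and also makes optimization faster.

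We take quality to mean *Bayes consistency*: as the sample grows, the error of the pruned tree approaches the least error of any classifier. It is not obvious that a greedy univariate learner can have this property. When the class depends on an exclusive-or of two attributes, neither attribute is informative alone. A third attribute with faint structure at every scale may then attract all the splits. The published consistency theorems known to us avoid such cases by restricting the target or by modifying the learner.

This paper does neither. Its main contributions are the following.

- We define the *order* of an evaluation function and prove that every function of order 1 ≤ β < 2 gives a consistent learner (Theorem 2). Any fixed arity bound and any number of classes are allowed. The attributes may be discrete, continuous, dependent, or without a density, provided that they are *irredundant* (Definition 3). Splits are not forced, randomized, or constrained to be balanced.
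- We prove that the threshold is exact once three intervals are allowed: every function of order β ≥ 2 is inconsistent (Theorem 3). The same theorem covers the gain of every concave, non-affine impurity function, with or without the usual normalizations. Thus optimal multisplitting is inconsistent with Information Gain, Gini Index, Training Set Error, Gain Ratio, Normalized Distance, and Balanced Gain. No stopping or pruning rule repairs it.
- We show that consistency costs nothing in efficiency. A class-balanced Training Set Error has order 1, is well-behaved, and can be optimized in linear time for fixed arity and number of classes (Theorem 4). Its binary two-class case is the Kolmogorov–Smirnov rule of Friedman (1977).

Section 2 fixes the setting and reviews earlier work. Section 3 proves the consistency theorem. Section 4 examines the commonly used evaluation functions. Section 5 discusses the results, and Section 6 lists open problems.

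## 2. Problem setting

### 2.1. Growing and pruning the tree

A *domain* is a distribution $P$ of a pair $(X,Y)\in\mathbb R^d\times\{1,\dots,m\}$. The sample consists of $n$ independent examples and has empirical distribution $P_n$. We write $\mathrm{err}$ for the probability of misclassification and $\mathrm{err}^*$ for its infimum over all classifiers.

Fix an arity bound $k\ge2$. A *split* of a set $A$ of examples divides it into at least 2 and at most $k$ non-empty intervals of one attribute. Each threshold is the largest value in the interval to its left. Let $N(A)$ be the vector of class counts and $q(A)=N(A)/|A|$. An evaluation function $F$ assigns a score to the list of count vectors of a split. Larger scores are better.

The tree $T$ is grown by choosing at each node the best split over all attributes. Ties are broken by any fixed total order on the pairs (attribute, list of interval sizes). Growth ends when a node is pure or has no split. We identify a node with its set of examples. Its *cell* is the box in $\mathbb R^d$ that reaches it, and the $d$ intervals forming this box are its *sides*. The *width* of a side is its probability under the marginal distribution of the attribute. An *antichain* is a set of nodes none of which is an ancestor of another.

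A *pruning* of $T$ turns some nodes into leaves and labels each leaf by a majority class. For $\alpha>0$, let $T_\alpha$ be a pruning that minimizes the number of training errors plus $\alpha$ times the number of leaves (Breiman et al., 1984).

### 2.2. Evaluation functions and their order

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. For a split of $A$ into $A_1,\dots,A_j$ and for $\beta\ge1$, put

$$G_\beta=\sum_i |A_i|\,\|q(A_i)-q(A)\|^\beta .$$

**Definition 1.** The function $F$ has *order* $\beta$ if there is a constant $K\ge1$ such that, for any two splits $\mathcal S,\mathcal S'$ of the same set,
$$F(\mathcal S)\ge F(\mathcal S')\quad\text{implies}\quad K\,G_\beta(\mathcal S)\ge G_\beta(\mathcal S').$$

This holds whenever $F$ is within constant factors of $G_\beta$, up to a positive multiplier that depends only on $A$. The gain in the Gini Index has order 2.

**Definition 2.** Let $m=2$, and identify a class distribution with the frequency of one class. An *impurity gain* is a function
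$$F=\frac1\omega\Big(|A|\,\phi(q(A))-\sum_i|A_i|\,\phi(q(A_i))\Big),$$
where $\phi:[0,1]\to\mathbb R$ is concave and not affine. The normalizer $\omega>0$ may depend on the split. For some constant $K$ it must satisfy $\omega\le K$ always, and $\omega\ge1/K$ on binary splits with at least $|A|/4$ examples on each side.

Information Gain, Gini Index, and Training Set Error have $\omega=1$. With $\phi$ the entropy, Balanced Gain takes $\omega$ to be the logarithm of the arity. Gain Ratio takes the entropy of the interval sizes. Normalized Distance is equivalent to taking the joint entropy of interval and class.

### 2.3. Domains

**Definition 3.** A domain is *irredundant* if, for each attribute $v$, the conditional distribution of $X_v$ given the other attributes almost surely has no atoms other than those of the marginal distribution of $X_v$.

Informally, no continuous attribute can be computed from the others, even on a part of the domain. The condition does not involve the class. It holds when some attributes are integer-valued, with arbitrary dependence, and the rest have a joint density given them. It holds for every distribution that is absolutely continuous with respect to a product measure, but it does not require this.

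### 2.4. Earlier results

Classical consistency theorems for trees require the cells to shrink (Breiman et al., 1984). Gordon and Olshen (1978) secured this for rules such as Friedman's by adding forced quantile cuts. Devroye, Györfi, and Lugosi (1996) and Biau, Devroye, and Lugosi (2008) give examples in which greedy splitting goes astray.

Results for unmodified greedy splitting restrict the target. They assume additivity (Scornet, Biau, & Vert, 2015; Klusowski & Tian, 2024), or that an informative split is always available (Kearns & Mansour, 1999; Chi et al., 2022). Mansour and McAllester (2000) treat multiway splits under an assumption of the second kind. Bladt and Lemvig (2026) assume that the cells shrink and that separate data are used for prediction.

We use one published result beyond textbook probability.

**Theorem 1 (Li, Long, & Srinivasan, 2001).** *There is an absolute constant $C$ with the following property. Let $\mathcal U$ be a class of sets of VC dimension at most $D$. Let $\xi,\eta\in(0,1)$ and $\nu\in(0,1/2]$. If $n\xi^2\nu\ge C(D\log(1/\nu)+\log(1/\eta))$, then with probability at least $1-\eta$ every $U\in\mathcal U$ satisfies*
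$$|P_n(U)-P(U)|\le\xi\,(P_n(U)+P(U)+\nu).$$

## 3. Multisplitting numerical attributes consistently

**Theorem 2.** *Let $F$ have order $1\le\beta<2$, let $k\ge2$, and let the domain be irredundant. For every fixed $\alpha\ge1$,*
$$\limsup_{n\to\infty}\mathbf E\,\mathrm{err}(T_\alpha)\le \mathrm{err}^*+C_{d,m}/\sqrt\alpha ,$$
*where $C_{d,m}$ depends only on $d$ and $m$. If $\hat\alpha\in\{1,\dots,n\}$ minimizes the error of $T_\alpha$ on $n'$ independent validation examples, and $n'/\log n\to\infty$, then $\mathbf E\,\mathrm{err}(T_{\hat\alpha})\to\mathrm{err}^*$.*

The proof compares the score of each chosen split with the scores that sampling noise produces. If the score is at the noise level, a neglected attribute has a fixed chance of winning by luck. So this cannot happen at many scales while that attribute stays uncut (Section 3.2). A score far above the noise level rarely comes from a side that is already very narrow (Section 3.3). Hence, as long as a node has work left to do, another side must become narrow. That can happen only $d$ times (Section 3.4).

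In this section $F$, $k$, and the domain are fixed, and $\gamma=(2-\beta)/4>0$.

### 3.1. Counting and approximating cells

Consider binary trees with at most $L$ leaves and tests $x_v\le t$ or $x_v<t$. Let $\mathcal U_L$ consist of the sets $\bigcup_C C\times D_C$, where $C$ runs over the leaf cells of such a tree and $D_C\subseteq\{1,\dots,m\}$. Leboeuf, LeBlanc, and Marchand (2022) bound the VC dimension of trees by $O(L\log(Ld))$. We need a bound without the factor $\log L$.

**Lemma 1.** *For fixed $d$ and $m$, the class $\mathcal U_L$ has VC dimension $O(L)$. Take an antichain of $r$ nodes of $T$, and remove at most one box from each of their cells. The union of what remains, times any set of classes, belongs to $\mathcal U_{(4d+1)r}$.*

**Proof:** The trace of a member of $\mathcal U_L$ on $s$ points is determined by the shape of the tree, the tested attributes, the sets $D_C$, and the number of points in each leaf. So there are at most $e^{O(L)}\binom{s+L}{L}$ traces. This is less than $2^s$ once $s/L$ exceeds a constant.

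For the second claim, write each multiway split as a cascade of binary tests. Keep only the $r-1$ tests that have members of the antichain on both sides. Each resulting region contains one of the cells. Then $2d$ tests isolate that cell, and $2d$ more isolate the removed box. □

Theorem 1 with $\nu=1/2$ now gives, for each fixed $\lambda>0$ and with probability tending to 1,

$$\sup\{|P_n(U)-P(U)|:U\in\mathcal U_L,\ L\le\lambda n+1\}=O(\sqrt\lambda).\tag{1}$$

Fix an enumeration of a countable dense set $E\subset\mathbb R$ that contains the atoms of all attributes. The $j$th *grid* divides each axis into the first $j$ points of $E$ and the open *gaps* that remain. By martingale convergence, a bounded measurable function is the $L^1$ limit of its averages over the boxes of these grids.

The *$h$-margin* of a grid is the set of $x$ with some coordinate in an interval that contains a grid point and has width less than $h$. Its probability is at most $2djh$. If a box contains a point outside the $h$-margin, then each of its sides of width less than $h$ lies in a gap.

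For a set $V$ of attributes, $W$ always denotes the complement. Given $V$ and a grid, the *core* of a box is $I=\prod_{w\in W}I_w$, where $I_w$ is the union of the grid points and gaps contained in side $w$. The *fringe* is the part of the box with $x_W\notin I$. Given $h$ and a grid $\mathcal G$, a box is *$V$-thin* if its sides in $V$ lie in gaps of $\mathcal G$ and its sides in $W$ have width at least $h$.

**Lemma 2.** *Let $h,\theta>0$ and $V$ be given.*

*(a) For every sufficiently fine grid, any disjoint boxes whose sides in $W$ have width at least $h$ have fringes of total probability at most $\theta$.*

*(b) For every sufficiently fine grid $\mathcal G$, each $V$-thin box $C$ can be given a probability vector $p(C)$ and a number $a(C)\ge0$ with two properties. The vector $p(C)$ does not change when the sides in $V$ are shortened. For disjoint $V$-thin boxes, $\sum_C\|(P(C\times\{y\}))_y-a(C)p(C)\|\le\theta$.*

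**Proof:** (a) For $w\in W$, the conditional law of $X_w$ given $X_V$ is an average of its conditional laws given all other attributes. So its atoms almost surely lie in $E$.

For such a law, the largest mass of a gap tends to 0 as the grid is refined. Otherwise there would be a nested sequence of gaps with mass bounded below. Their intersection is empty or a single point outside $E$, which is a contradiction. Let $\mu(x_V)$ be the largest conditional mass of a gap over all $w\in W$. By dominated convergence, $\mathbf E\mu(X_V)\to0$.

The boxes lying over a fixed $x_V$ have disjoint projections to $W$. Each projection has measure at least $h^d$ under the product of the marginals (we may assume $h\le1$). So there are at most $h^{-d}$ such boxes. A side exceeds its $I_w$ by parts of at most two gaps. The fringes therefore have total probability at most $2dh^{-d}\,\mathbf E\mu(X_V)$.

(b) Take cores in a grid for which (a) holds with $\theta/2$. For each of the finitely many possible cores $I$, put
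$$u_I(x_V)=\big(P(X_W\in I,\,Y=y\mid X_V=x_V)\big)_y .$$
Let $\bar u_I$ be its average over the boxes of $\mathcal G$. For fine $\mathcal G$ we have $\sum_I\mathbf E\|u_I-\bar u_I\|\le\theta/2$.

If $C$ is $V$-thin with core $I$, then $\bar u_I$ is constant on the projection $C_V$. Let $p(C)$ be this constant vector normalized, or the uniform vector if it is zero. Choose $a(C)$ so that $a(C)p(C)=P(X_V\in C_V)\,\bar u_I$. Disjoint boxes with the same non-empty core have disjoint projections to $V$. So the total error is at most $\theta/2$ from the cores and $\theta/2$ from the fringes. □

### 3.2. Splits at the noise level

Fix $\delta\in(0,1/2)$ and a finite set $\Theta$ of tests $x_v\le t$ with $t\in E$. A test is *balanced* on $A$ if each outcome is taken by at least $\delta|A|$ examples. A node is *settled* if some class has frequency above $1-\delta$ or if no test in $\Theta$ is balanced on it. A node is *live* if neither it nor any ancestor is settled. Every leaf of $T$ is settled.

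Let $\Gamma(A)$ be the value of $G_\beta$ on the split chosen at $A$. Call $A$ *$Z$-weak* if $\Gamma(A)\le Z|A|^{2\gamma}$. We record two elementary facts.

First, every split of $A$ has $G_\beta\le K\Gamma(A)$. A binary split with left part $H$ has $G_\beta\ge|A|^{1-\beta}\|N(H)-|H|q(A)\|^\beta$. Therefore, at a $Z$-weak node,
$$\|N(H)-|H|q(A)\|\le (KZ)^{1/\beta}\sqrt{|A|}.\tag{2}$$

Second, the vectors $|A_i|(q(A_i)-q(A))$ sum to zero. By Hölder's inequality, the term of a largest child in $G_\beta$ is at most $k-1$ times the sum of the other terms. So some other child $B$, called the *witness*, satisfies
$$|B|\,\|q(B)-q(A)\|^\beta\ge\Gamma(A)/k^2 .\tag{3}$$
In particular, $\Gamma(A)/(4k^2)\le|B|\le|A|/2$.

Choose one training example uniformly at random, and call the sequence of nodes that contain it *the path*. Probabilities concerning the path refer to both the sample and this choice.

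**Lemma 3.** *For all $\varepsilon,Z>0$ there are $R$ and $M$ such that, for large $n$ and with probability at least $1-\varepsilon$, the live nodes $A$ on the path with $|A|\ge M$ have these properties:*

*(a) each has two children of size at least $|A|^\gamma$;*

*(b) the sizes of the $Z$-weak ones fall into at most $R$ of the intervals $[2^i,2^{i+1})$.*

**Proof:** Put $\sigma=\delta/(6m)$, and let $\tau>0$ be small.

*Step 1: finitely many types.* Set $h_0=1$. For $s=0,\dots,d$ make the following choices in order.

1. Choose a grid $\mathcal Q_s$ for which Lemma 2(a) holds with $h_s$ and $\tau$, for all $V$. A *type* is a triple $(s,V,I)$, where $I$ is a non-empty core in this grid. For each type and each test $x_w\le t$ in $\Theta$ with $w\in W$, put
$$r_{w,t}(x_V,y)=P(X_w\le t\mid X_V=x_V,\ Y=y,\ X_W\in I).$$
2. Choose a grid $\mathcal G_s$ that contains the thresholds in $\Theta$. Take it so fine that, outside a set of probability $\tau$, each of these functions is within $\sigma/2$ of a function of $y$ and the grid box of $x_V$.
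3. Choose $h_{s+1}<h_s$ so that the $h_{s+1}$-margin of $\mathcal G_s$ has probability at most $\tau$.

Call an example *exceptional* if it lies in one of the small sets in items 2 and 3.

A cell has $d$ sides, so for some $s$ none of its widths lies in $[h_{s+1},h_s)$. Take the least such $s$. Let $V$ be the set of sides narrower than $h_{s+1}$, and let $I$ be the core in $\mathcal Q_s$. Call the node $A$ *regular*, of type $(s,V,I)$, if at most $\sigma|A|$ of its examples are exceptional or in the fringe. The sides in $V$ of a regular node lie in gaps of $\mathcal G_s$.

The topmost irregular nodes of size at least $M$ form an antichain with at most $n/M$ members. Their fringes have total probability $O(\tau)$. By Lemma 1 and (1), with probability tending to 1 these fringes contain a fraction $O(\tau+M^{-1/2})$ of the sample. The expected fraction of exceptional examples is $O(\tau)$. So the path meets an irregular node of size at least $M$ with probability $O(\tau+M^{-1/2})/\sigma+o(1)$. Fix $\tau$ so that this is below $\varepsilon/3$ for all large $M$ and $n$. The finite list of types is now fixed.

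*Step 2: hiding coordinates.* Fix a type $(s,V,I)$. Call an example *hidden* if $X_W\in I$. Let $\mathcal F$ record which examples are hidden, together with all the data except the $W$-coordinates of the hidden examples. Given $\mathcal F$, these missing vectors are independent. A hidden example passes the test $x_w\le t$ with probability $r_{w,t}(X_V,Y)$.

A split *respects* $I$ if its attribute is in $V$, or if its attribute is some $w\in W$ and it can be made by cuts that leave the interval $I_w$ whole. Grow a tree $T^I$ in the same way as $T$, using only such splits. The respecting splits of a given set and their class counts are determined by $\mathcal F$. Hence so are the nodes of $T^I$.

If a node of $T$ has our type, then all splits above it respect $I$. By induction from the root, that node and its ancestors are also nodes of $T^I$.

Call a node $A$ of $T^I$, with most frequent class $y$, *eligible* if the following hold:

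- $|A|\ge M$ and $q_y(A)\le1-\delta$;
- no test in $\Theta$ on an attribute in $V$ is balanced on $A$;
- every respecting split of $A$ has $G_\beta\le KZ|A|^{2\gamma}$;
- some set $B\subseteq A$ of hidden examples of class $y$ omits at most $\sigma|A|$ of the examples of that class in $A$, and each $r_{w,t}$ varies by at most $\sigma$ on $B$.

Eligibility is determined by $\mathcal F$. Every live, regular, $Z$-weak node of our type with size at least $M$ is eligible.

Put $Z'=(K^2Z)^{1/\beta}$. Let $\mathcal E(A)$ be the event that some test in $\Theta$ on an attribute in $W$ is balanced on $A$, and that the left part $H$ of every test in $\Theta$ on an attribute in $W$ satisfies
$$\big|N_y(H)-|H|\,q_y(A)\big|\le Z'\sqrt{|A|}.\tag{4}$$

*Step 3: one node.* Let $A$ be eligible. Let $A'\subset A$ be determined by $\mathcal F$, with $|A'|\le\sigma|A|$. We claim that, given $\mathcal F$ and all coordinates of the examples in $A'$, the event $\mathcal E(A)$ has probability at most
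$$\pi(Z)+o(1),\qquad \pi(Z)=\Pr\big(|\mathcal N|\le 2Z'\sqrt{m/\sigma}\,/\delta\big).$$
Here $\mathcal N$ is standard normal, and $o(1)$ tends to 0 uniformly as $M\to\infty$.

Put $B'=B\setminus A'$, so that $|B'|\ge|A|/(2m)$. Condition also on all coordinates outside $B'$. For a given test, let $\Xi$ be the number of examples of $B'$ that pass it. The expression inside the absolute value in (4) equals $(1-q_y(A))\,\Xi$ plus a constant. There are two cases.

a) For some test, $r_{w,t}\in[\sigma,1-\sigma]$ throughout $B'$. Then $\Xi$ is a sum of independent indicators with variance at least $\sigma|A|/(4m)$. Inequality (4) confines it to a fixed interval of length at most $2Z'\sqrt{|A|}/\delta$. The claim follows from the Berry–Esseen theorem.

b) Otherwise, for each test, either $r_{w,t}\le2\sigma$ throughout $B'$ or $r_{w,t}\ge1-2\sigma$ throughout $B'$. A balanced test that satisfies (4) has at least $\delta|A|/m-Z'\sqrt{|A|}\ge5\sigma|A|$ examples of class $y$ on each side, for large $M$. At least $3\sigma|A|$ of them on each side belong to $B'$. But one of these two counts has mean at most $2\sigma|A|$. By Hoeffding's inequality, $\mathcal E(A)$ has probability at most $|\Theta|e^{-2\sigma^2|A|}$.

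*Step 4: many nodes.* Follow the chosen example down $T^I$. Let $A_1$ be the first eligible node, and let $A_{j+1}$ be the first eligible node below $A_j$ of size at most $\sigma|A_j|$. This sequence is determined by $\mathcal F$ and the chosen example. The events $\mathcal E(A_{j+1}),\mathcal E(A_{j+2}),\dots$ depend in addition only on the coordinates in $A_{j+1}$. Applying Step 3 from the smallest node upwards gives
$$\Pr\big(A_1,\dots,A_J\text{ exist and all }\mathcal E(A_j)\text{ hold}\big)\le(\pi(Z)+o(1))^J.\tag{5}$$

Suppose that the path in $T$ has $J$ live, regular, $Z$-weak nodes of our type and of size at least $M$, each at most $\sigma$ times as large as the previous one. Then $A_j$ exists and lies at or above the $j$th of them, so it is a live node of $T$. Either $A_j$ is the last of these nodes, or its split in $T$ respects $I$. In both cases it is $KZ$-weak. Now (2) gives (4), and liveness gives a balanced test on an attribute in $W$. So the event in (5) occurs.

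Since $\pi(Z)<1$, we can choose $J$ and $M$ so that the sum of (5) over all types is below $\varepsilon/3$. This proves (b), with $R$ equal to $J(2+\lceil\log_2(1/\sigma)\rceil)$ times the number of types.

Finally, apply (5) with $J=1$ and a small $\zeta$ in place of $Z$. Since $\pi(\zeta)\to0$ as $\zeta\to0$, we can exclude live, regular, $\zeta$-weak nodes of size at least $M$ from the path at a further cost of $\varepsilon/3$. By (3), a node that is not $\zeta$-weak has two children of size at least $\zeta|A|^{2\gamma}/(4k^2)$. This is at least $|A|^\gamma$ for large $M$, which proves (a). □

### 3.3. Splits above the noise level

In a $V$-thin cell, the attributes in $V$ carry almost no information about the class. The cells are chosen by looking at the data, so we need a bound that withstands this selection.

**Lemma 4.** *For every $\varepsilon>0$ there is a $Z$ with the following property. For all $h>0$ and $b\ge2$ there is a grid $\mathcal G$ such that, with probability tending to 1,*
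$$\sum|A|\le\varepsilon n\log_2u\qquad\text{for all }2\le u\le b.$$
*The sum is over the nodes with $|A|\le u$ that are not $Z$-weak and that, for some $V$, have a $V$-thin cell and are split on an attribute in $V$.*

**Proof:** It suffices to treat one $V$. Take $\mathcal G$ from Lemma 2(b), with $\theta$ to be chosen. For a node $A$ with a $V$-thin cell $C$, put
$$z(A)=\sqrt{|A|}\,\|q(A)-p(C)\|\le2\sqrt{|A|}.$$

*Claim.* There are constants $c,z_0>0$, depending only on $d$ and $m$, with the following property. Fix $t\ge1$ and $z\ge z_0$, and let $\theta$ be small enough. With probability tending to 1, every antichain of such nodes with $t\le|A|<2t$ and $z(A)\ge z$ has total size at most $5mne^{-cz^2}$.

We may assume that $z\le3\sqrt t$. Put $r=\lceil ne^{-cz^2}/t\rceil$ and $\nu=rt/n$. It is enough to rule out an antichain with $2mr$ members. Each member satisfies
$$\|N(A)-na(C)p(C)\|\ge\tfrac12\|N(A)-|A|p(C)\|\ge z\sqrt t/2 .$$
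So $r$ of the members deviate by at least $z\sqrt t/(2m)$ in the same class $y$ and with the same sign. Let $U$ be the union of their cells times $\{y\}$. Then $P_n(U)\le2\nu$, and for small $\theta$,
$$|P_n(U)-P(U)|\ge\frac{\nu z}{2m\sqrt t}-\theta\ge\frac{\nu z}{4m\sqrt t}.$$

By Lemma 1, $U$ lies in a fixed class of VC dimension $O(r)$. Apply Theorem 1 with $\xi=z/(50m\sqrt t)$. We have $n\xi^2\nu=rz^2/(50m)^2$ and $\ln(1/\nu)\le cz^2$. So for small $c$ and large $z_0$ the theorem applies with $\eta=e^{-crz^2}$, which tends to 0. It gives $|P_n(U)-P(U)|\le10\xi\nu=\nu z/(5m\sqrt t)$. This contradiction proves the claim.

Now let $A$ occur in the sum. Let $B$ be its witness and $\rho=|A|/|B|$. Both cells are $V$-thin and have the same vector $p$. By (3),
$$\Big(\frac{Z\rho}{k^2}\Big)^{1/\beta}\le\sqrt{|A|}\,\|q(B)-q(A)\|\le\sqrt\rho\,z(B)+z(A).$$
Since $1/\beta-1/2\ge\gamma$, it follows that
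$$\max\{z(A),z(B)\}\ge z_1\rho^\gamma,\qquad z_1=\tfrac12(Z/k^2)^{1/\beta}.$$

Group the nodes $A$ by the powers of two $t$ and $2^i$ for which $t\le|A|<2t$ and $2^i\le\rho<2^{i+1}$. Within one group the witnesses have size below $t$, so they form an antichain. Their sizes lie in two dyadic ranges, and $|A|\le2^{i+1}|B|$. Also, each member of the group loses at least $t/2^{i+1}$ examples to its witness. So the group itself is a union of at most $2^{i+2}$ antichains.

Apply the claim with $z=z_12^{\gamma i}$, both to the nodes $A$ and to their witnesses. The group has total size $O(n2^i\exp(-cz_1^24^{\gamma i}))$. Only finitely many groups have $t\le b$, so one $\theta$ serves them all.

The sum of these bounds over $i$, divided by $n$, tends to 0 as $Z\to\infty$ and does not depend on $h$ or $b$. There are at most $2\log_2u$ values $t\le u$, and the lemma follows. □

### 3.4. Completing the proof

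Let $A(u)$ be the first node on the path with at most $u$ examples. Say that the path is *live at* $u$ if $A(u)$ exists and is live.

**Lemma 5.** *For all $\varepsilon>0$, $0<h\le1$, and $a\ge1$ there are $b\ge a$ and $0<h'\le h$ such that, for large $n$, the following has probability at least $1-7\varepsilon$. If the path is live at $a$, then $A(a)$ has more sides of width below $h$ than $A(b)$ has sides of width below $h'$.*

**Proof:** We choose the constants in this order.

1. Take $Z$ from Lemma 4, applied with $\varepsilon\gamma/(8\log_2k)$.
2. Take $R$ and $M$ from Lemma 3.
3. Let $u_0\ge\max\{a,M,2\}$ be large, $u_j=u_{j-1}^{4/\gamma}$, $J=\lceil2R/\varepsilon\rceil$, and $b=u_J$.
4. Take $\mathcal G$ from Lemma 4 for $h$ and $b$.
5. Choose $h'\le h$ so that the $h'$-margin of $\mathcal G$ has probability at most $\varepsilon$.

When the conclusion of Lemma 3 holds, at most $2R$ of the ranges $(u_{j-1},u_j]$ contain the size of a live $Z$-weak node on the path. So for some $j$, which may depend on $n$, the $j$th range does so with probability at most $\varepsilon$. Put $u=u_j$ and $\ell=(\gamma/8)\log_ku$. We discard the following events.

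- The conclusion of Lemma 3 fails, or the path has a live $Z$-weak node with size in $(u^{\gamma/4},u]$. This has probability at most $2\varepsilon$.
- The chosen example lies in the $h'$-margin. This has probability at most $\varepsilon$.
- The path has more than $\ell$ of the nodes summed in Lemma 4. By Markov's inequality, this has probability at most $\varepsilon+o(1)$.
- The parent of $A(u)$ has two children of size at least $u^\gamma$, but $|A(u)|<u^{\gamma/2}$. Fewer than $n/u^\gamma$ nodes have two such children, so this has probability at most $ku^{-\gamma/2}$.

Suppose that none of these occurs, that the path is live at $a$, and that the conclusion fails. By Lemma 3(a), $|A(u)|\ge u^{\gamma/2}$. Let $V$ be the set of sides of $A(b)$ with width below $h'$. All other sides have width at least $h$ down to $A(a)$. So all nodes from $A(u)$ to $A(u^{\gamma/4})$ have $V$-thin cells. Those above $A(u^{\gamma/4})$ are not $Z$-weak, and therefore at most $\ell$ of them are split on attributes in $V$.

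Fix the node $A(u)$; this also fixes $V$. Descend from it at random. At a split on $V$ choose a child uniformly, and at any other split choose a child in proportion to its width. Each node that can serve as $A(u^{\gamma/4})$ in the situation just described is reached with probability at least $k^{-\ell}h^d$. These nodes form an antichain, so there are at most $u^{\gamma/8}h^{-d}$ of them. Together they contain at most
$$h^{-d}u^{3\gamma/8}\le h^{-d}u^{-\gamma/8}|A(u)|$$
examples. The situation thus has probability at most $h^{-d}u^{-\gamma/8}$. For large $u_0$ and $n$, all these probabilities sum to at most $7\varepsilon$. □

**Proof of Theorem 2:** Start from any $a$ and $h=1$. Apply Lemma 5 a total of $d+1$ times, each time using the previous $(b,h')$ as the new $(a,h)$. A number between 0 and $d$ cannot decrease strictly $d+1$ times. So, for large $n$, the path is live at $a$ with probability at most $7(d+1)\varepsilon$. Since $\varepsilon$ is arbitrary, this probability tends to 0 for every fixed $a$.

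Next we count the live nodes. A subtree on $s$ examples has fewer than $s$ internal nodes. Take $a\ge M$, where $M$ comes from Lemma 3.

- The expected number of live nodes of size at most $a$ is $o(n)$.
- The larger live nodes that satisfy Lemma 3(a) number at most $n/a^\gamma$.
- The remaining ones lie in subtrees that contain at most $\varepsilon n$ examples in expectation.

So the expected number of live nodes is $o(n)$. Let $T^*$ be the pruning of $T$ at its topmost settled nodes. Its expected number of leaves is also $o(n)$.

Given $\varepsilon_0>0$, choose $\Theta$ so that some classifier $g$ that depends only on the tests in $\Theta$ has error at most $\mathrm{err}^*+\varepsilon_0$. Choose $\delta\le\varepsilon_0/(|\Theta|+1)$. Consider a leaf $A$ of $T^*$. Either the majority class errs on at most $\delta|A|$ of its examples, or $g$ is constant on all but $|\Theta|\delta|A|$ of them. Hence the training error rate of $T^*$ exceeds that of $g$ by at most $\varepsilon_0$.

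Comparing $T_\alpha$ with $T^*$ shows that the expected training error rate of $T_\alpha$ is at most $\mathrm{err}^*+2\varepsilon_0+o(1)$. Comparing it with a single leaf shows that it has at most $n/\alpha+1$ leaves. By (1), with probability tending to 1 its true error exceeds its training error rate by $O(\alpha^{-1/2})$. Letting $\varepsilon_0\to0$ proves the first assertion.

By Hoeffding's inequality, validation among $n$ trees adds $O(\sqrt{\log n/n'})$ to the least expected error. The second assertion follows by letting $\alpha\to\infty$. □

## 4. On the consistency of important evaluation functions

### 4.1. Impurity gains and functions of order at least two

Along an irrelevant continuous attribute, $t$ examples contain a run of about $\log t$ equal classes (Erdős & Rényi, 1970). A three-way split can isolate this run. An impurity gain awards it a score of order $\log t$, while an uninformative two-valued attribute typically scores $O(1)$. We show that this gap persists at all large nodes at once.

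**Theorem 3.** *Let $m=2$ and $k\ge3$. Let $F$ be an impurity gain or a function of order $\beta\ge2$. For every $\varepsilon>0$ there is a domain with $\mathrm{err}^*\le\varepsilon$ such that, for every $n$,*
$$\mathbf E\min_{T'}\mathrm{err}(T')\ge\tfrac12-\varepsilon .$$
*The minimum is over all prunings of $T$, with arbitrary leaf labels. The attributes are independent: one is uniform on $[0,1]$, and the others are fair bits whose number depends on $F$, $k$, and $\varepsilon$.*

**Proof:** Name the classes 0 and 1, and assume $\varepsilon<1/2$. If $F$ has order $\beta\ge2$, put $p=1/2$ and $y^*=1$.

For an impurity gain, recall that a concave function is twice differentiable almost everywhere. Choose such a point $p\in(1/2-\varepsilon/2,\,1/2]$ and put
$$D(u)=\phi(p)+\phi'(p)(u-p)-\phi(u).$$
Then $D$ is convex, and $0\le D(u)\le C(u-p)^2$ on $[0,1]$ for some $C$. Since $\phi$ is not affine, $D(y^*)>0$ for some $y^*\in\{0,1\}$. Moreover,
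$$\omega F=\sum_i|A_i|\,D(q(A_i))-|A|\,D(q(A)).\tag{6}$$

Let $X_0$ be uniform and let $X_1,\dots,X_s$ be fair bits, with $s\ge2$. If the sum of the bits is even, let $Y=0$. If it is odd, let $Y=1$ with probability $2p$. Then $\mathrm{err}^*\le1/2-p$. Also $P(Y=1)=p$, and $Y$ is independent of $(X_0,X_j)$ for each single $j$.

Fix a test value $x_0$, condition on the values of $X_0$ in the sample, and sort the examples by them. Let $i^*$ be the first example with value at least $x_0$, or the last example if there is none. As long as only $X_0$ has been tested, the node reached by $x_0$ is a block of consecutive examples that contains $i^*$.

Let $\lambda>0$ be a small constant and $M=2^{\lfloor s/2\rfloor}$. For each power of two $t\ge M$ we require two things.

1. Each of the two blocks of $t/2$ examples that begin or end at $i^*$, if it exists, contains a run of $\ell=\lfloor(\log_2t)/4\rfloor$ examples of class $y^*$.
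2. For every bit $j$, take the partial sums of $(Y-p)X_j$, of $(Y-p)(1-X_j)$, and of $X_j-1/2$. Take them for up to $2t$ steps rightwards from $i^*$ and leftwards from $i^*-1$. All of them have absolute value at most $\sqrt{\lambda t\ln t}$.

A given stretch of length $\ell$ is such a run with probability at least $t^{-1/2}$. Considering disjoint stretches, the first requirement fails with probability at most $1/t$ for large $t$. By Hoeffding's maximal inequality, the second fails with probability at most $12st^{-\lambda}$. Summed over $t$, the failure probability $\eta_s$ tends to 0 as $s\to\infty$, uniformly in $n$ and $x_0$.

Suppose that all requirements hold. Let $A\ni i^*$ be a block with $t\le|A|<2t$. For large $s$, a split on any bit has at least $|A|/4$ examples on each side, and
$$\sum_i|A_i|(q(A_i)-p)^2\le32\lambda\ln t,\qquad |A|(q(A)-p)^2\le16\lambda\ln t .$$
On the other hand, $A$ contains a run of length $\ell$, and a split on $X_0$ into at most three intervals isolates it.

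For an impurity gain, (6) shows that a bit scores at most $32KC\lambda\ln t$. The split that isolates the run scores at least $(\ell D(y^*)-16C\lambda\ln t)/K$. For a function of order $\beta\ge2$, a bit has $G_\beta\le2^\beta\cdot32\lambda\ln t$. The run has $G_\beta\ge2^{-\beta}\ell$, because $q(A)\le3/4$. In either case, if $\lambda$ is small in terms of $F$ and $p$, no bit is chosen at $A$.

So, with probability at least $1-\eta_s$, no bit is tested on the way of $x_0$ until fewer than $M$ examples remain. In every pruning, the bit vectors that accompany $x_0$ are then divided among fewer than $M$ leaves. The vectors that reach one leaf form a subcube. On a subcube with more than one point both parities are equally frequent, so either label errs with probability at least $p$. The single-point subcubes have total probability at most $M2^{-s}$. Integrating over $x_0$ gives
$$\mathbf E\min_{T'}\mathrm{err}(T')\ge p\,(1-\eta_s)(1-M2^{-s}),$$
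which exceeds $1/2-\varepsilon$ for large $s$. □

For entropy and the Gini Index we may take $p=1/2$, so the class is a noise-free function of the attributes. Gain Ratio fails on this domain even for $k=2$. Cutting off the first example of $A$ gives $\omega F=\Omega(1)$ and $\omega=O(\log t/t)$, which also beats every bit.

The domain in Theorem 3 is irredundant. Together with Theorem 2 this gives an exact criterion.

**Corollary 1.** *Let $k\ge3$, and let $F$ have order $\beta\ge1$. Optimal multisplitting with validated cost-complexity pruning is Bayes consistent on all irredundant domains, in all dimensions, if and only if $\beta<2$.*

### 4.2. Balanced training set error

The simplest function of order 1 is
$$G_1=\sum_i\|N(A_i)-|A_i|\,q(A)\|.$$
For two classes with frequencies $q_1,q_2$ in $A$,
$$\sum_i\min\{q_2N_1(A_i),\ q_1N_2(A_i)\}=|A|q_1q_2-G_1/4 .$$
So maximizing $G_1$ minimizes Training Set Error after the two classes have been given equal total weight in the node. For binary splits it maximizes the Kolmogorov–Smirnov distance between the classes, as Friedman (1977) proposed.

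The summands of $G_\beta$ depend on $q(A)$, which is fixed while the node is processed. In this slightly extended sense $G_\beta$ is cumulative. The algorithm below adapts the linear-time methods for Training Set Error (Fulton, Kasif, & Salzberg, 1995; Elomaa & Rousu, 2001).

**Theorem 4.** *Every $G_\beta$ with $\beta\ge1$ is well-behaved: cut points that are not boundary points can be moved to boundary points or dropped without lowering the score. For sorted data with $b$ distinct values and given class counts, a split that maximizes $G_1$ can be found in $O(k2^mb)$ time.*

**Proof:** With $q(A)$ fixed, each summand is the perspective of a convex function, and hence convex in $N(A_i)$. When a cut point slides through examples of one class, the two adjacent count vectors change affinely. The score is therefore largest at an end of the slide. That end is a boundary point, another cut point, or an end of the data.

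Let $S_i$ be the set of examples with the $i$th value. For $D\subseteq\{1,\dots,m\}$ put
$$c(i,D)=2\sum_{y\in D}\big(N_y(S_i)-|S_i|\,q_y(A)\big).$$
The $\ell_1$ norm of a vector with sum zero is twice its largest subset sum. So an interval contributes $\max_D\sum_ic(i,D)$ to $G_1$, where the sum runs over its values.

Let $Q(j,i,D)$ be the best score for dividing $S_i,\dots,S_b$ into $j$ intervals when the first interval uses $D$. Then
$$Q(j,i,D)=c(i,D)+\max\Big\{Q(j,i+1,D),\ \max_{D'}Q(j-1,i+1,D')\Big\}.$$
Here $Q(1,b,D)=c(b,D)$, and infeasible entries are $-\infty$. The inner maximum is shared by all $D$, so the table takes $O(k2^mb)$ time. A scan from the left then recovers the optimal split with the fewest intervals and the leftmost cut points. This is a tie-breaking rule of the kind allowed in Section 2.1. □

## 5. Discussion

Order two is the threshold for a simple reason. On noise, an interval of $t$ examples has a frequency deviation of about $t^{-1/2}$. It therefore contributes about $t^{1-\beta/2}$ to $G_\beta$. For $\beta<2$ long intervals dominate, and an attribute with many values has only a constant-factor advantage over an attribute with two. For $\beta\ge2$ short intervals count at least as much as long ones, and the advantage grows without bound.

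This also explains why no fixed impurity function works. A concave function is at most quadratic around almost every class frequency. The functions $G_\beta$ with $\beta<2$ escape by moving their point of infinite curvature to the frequencies of the current node.

The bias of evaluation functions toward attributes with many values is well known (White & Liu, 1994; Quinlan, 1996; Jensen & Cohen, 2000). Elomaa and Rousu (1999) argued that a good function must control this bias in addition to being well-behaved. Corollary 1 makes that advice precise. Theorem 3 shows that the bias can survive unlimited data, and that dividing by the logarithm of the arity does not remove it.

Parity is a standard hard target for greedy learners. Tan, Klusowski, and Balasubramanian (2024) show that, on binary attributes, greedy trees need a sample exponential in the dimension to learn it. In Theorem 3 the dimension is fixed and no sample size suffices. Their proof couples the learner's path to a simpler process, and our use of $T^I$ is in the same spirit.

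## 6. Conclusion and future work

Well-behavedness can be strengthened so that it guarantees the asymptotic quality of the tree. Among functions that have an order $\beta\ge1$, and for arity bounds of three or more, the additional condition is exactly $\beta<2$. The function $G_1$ meets this condition and is also fast to optimize. The impurity gains in common use are not consistent.

Theorem 2 gives no rate of convergence, and the constants in its proof are very large. It makes no claim about accuracy at practical sample sizes. We have not determined whether irredundancy can be dropped. Our results also do not cover greedy multisplitting, description-length penalties, or binary splitting with functions of order two. Finally, Theorem 3 uses discrete attributes. Whether optimal multisplitting with Information Gain is consistent when all attributes have a joint density is left open.
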